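# A Short Proof for Single-Round Budget-Feasible Submodular Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang et al. (NeurIPS 2026) proved that submodular welfare can be approximated under a payment budget by a clock auction that makes at most one offer to each seller. Their ratios are 8.5234 for monotone valuations, 23.2 in expectation for non-monotone valuations, and 24.52 deterministically for non-monotone valuations. Their prices solve a transcendental equation, and each ratio comes from a separate numerical optimization. We give a shorter proof of this theorem using one price, which is linear in the seller's marginal value and capped at the budget. The proof rests on two lemmas of a few lines each and uses no exponentials, calculus, or numerical computation. It preserves truthfulness, individual rationality, budget feasibility, and non-negative auctioneer surplus, and it needs no additional queries. It also improves the three ratios to 7.5, 21, and 21.

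## 1 Introduction

In a budget-feasible procurement auction [15], a buyer with budget $B$ and valuation $f$ hires a set $S$ from among $n$ sellers whose costs $c(v)$ are private. Most work on this model maximizes the value $f(S)$. The social welfare $f(S)-\sum_{v\in S}c(v)$ is harder to handle, because it can be negative and the buyer cannot observe it.

Cui et al. [4] obtained the first welfare guarantees in this model for submodular $f$, using several rounds of offers. Zhang et al. [16] then showed that one offer per seller suffices. Their main theorem (Lemma 4.1 and Theorems 5.1–5.3 of [16]) provides a single-round clock auction that is truthful, individually rational, and budget-feasible, leaves the buyer a non-negative surplus, and meets the bounds in Table 1. We know of no other proof of this theorem.

Their argument follows the surplus of a candidate set, that is, its value minus its total price. Each price is the root of an equation designed to make this surplus grow exponentially with the payments. One must then show that the root exists, maintain two surplus invariants, bound a sum of exponential penalties, convert between value and surplus, and tune the parameters for each of the three settings.

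**Table 1:** Single-round auctions for submodular welfare. A smaller ratio is better.

| Setting | Ratio in [16] | Queries in [16] | Ratio here | Queries here |
|---|---|---|---|---|
| Monotone, deterministic | 8.5234 | $n+2$ | **7.5** | $n$ |
| Non-monotone, randomized | 23.2 | $n+2$ | **21** | $n$ |
| Non-monotone, deterministic | 24.52 | $2n+2$ | **21** | $2n$ |

### 1.1 Our Contributions

- We prove the theorem of [16] without the steps just listed. We keep the outline of their auction and change the price and the criterion for comparing sets.
- The same explicit price serves all three settings, and every bound in Table 1 improves.
- The proof is self-contained. Its only outside ingredient is a standard sampling lemma for the randomized case, which [16] also uses and which we prove in Appendix A.

Appendix B, which is not needed for these results, shows that the same outline also recovers the three guarantees for the original auction of [16] with its original parameters.

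### 1.2 Technical Overview and Novelty

A seller with marginal value $\Delta$ for the current candidate set $A$ is offered
$$B\cdot\min\Big\{1,\ \frac23\cdot\frac{\Delta}{f(A)+3B}\Big\}.$$
A rejection bounds the seller's marginal value by a multiple of their cost, and these bounds add up directly over the optimal set.

The new step is the way we account for payments (Lemma 5.2). If the final set $A$ is affordable, its price is a small fraction of its value. Otherwise, we show that an affordable part of $A$ is worth more than a third of the denominator $f(A)+3B$. That amount is $f(A)/3+B$, so the buyer keeps $f(A)/3$ even after spending the entire budget. There is therefore no need to follow the surplus during the auction.

## 2 Related Work

The closest work is [16]. From it we take the two-stage design, the parameters $l$ and $\theta$, the cap at $B$, and the final choice between a suffix and the seller preceding it. Cui et al. [4] use prices of the form $\Delta/(b+\tau/B)$, where $b$ is a constant and the threshold $\tau$ rises from round to round. Our uncapped price has this form, with $b=9/2$ and $\tau=\frac32f(A)$. Welfare in procurement has also been studied without a budget [5] and for additive valuations [6].

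For value maximization, budget-feasible clock auctions were developed in [2, 9, 10]. Dividing a marginal value by an affine function of $f(A)$ is an idea of the TripleEagle auctions [10], where the offset is proportional to the largest singleton value. Han and Lu [9] use a logarithmic version of that price. They also compare sets by their recorded marginal values, as we do, and our Observation 4.1 is the same bookkeeping as their inequalities (2) and (15).

With known costs, Kuhnle [12] uses a threshold proportional to $f(A)$ and keeps the last elements added. Pham et al. [14] apply this idea to knapsack constraints. Both of our devices for non-monotone functions are standard: random sampling [3, 7] and two disjoint candidate sets [1, 8].

## 3 Preliminaries

Let $N$ be a set of $n$ sellers with private costs $c(v)\ge0$, and let $B>0$. The valuation $f:2^N\to\mathbb R_{\ge0}$ is accessed through a value oracle and satisfies $f(\emptyset)=0$. Write $f(v\mid X)=f(X\cup\{v\})-f(X)$. We assume that $f$ is *submodular*: $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. Equivalently, $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. It is *monotone* if all marginal values are non-negative. Quantities attached to individual sellers extend to sets by summation; for example, $c(X)=\sum_{v\in X}c(v)$.

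A *single-round clock auction* (cf. [13]) offers each seller $v$ at most one price $p(v)$ and chooses the winners $S$ among those who accept. A winner has utility $p(v)-c(v)$, and every other seller has utility $0$. We require:

- *truthfulness*: accepting exactly when $c(v)\le p(v)$ is a dominant strategy;
- *individual rationality* (IR): this strategy never yields negative utility;
- *budget feasibility*: $p(S)\le B$;
- *non-negative auctioneer surplus* (NAS): $f(S)\ge p(S)$.

Let $S^*$ maximize $f(X)-c(X)$ subject to $c(X)\le B$. As in [4, 11, 16], an auction has *approximation ratio* $\mu$ if, with truthful sellers,
$$f(S)-c(S)\ \ge\ f(S^*)/\mu-c(S^*).$$
For a randomized auction, the left side is taken in expectation. Since $c(S)\le p(S)$, it suffices to prove this bound for the surplus $f(S)-p(S)$.

## 4 A Clock Auction with Linear Prices

Algorithm 1 keeps $l$ disjoint candidate sets, each ordered by time of insertion. It prices sellers using the *level* of a set,
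$$g(X)=f(X)+3B.$$

---

**Algorithm 1.** Parameters: $l\in\{1,2\}$ and $\theta\in(0,1]$.

**Stage 1: Offers.** Start with empty sets $A_1,\dots,A_l$. For each seller $v$, in any fixed order:

1. Choose $j$ maximizing $f(v\mid A_j)$, and record $\Delta(v)=\max\{0,f(v\mid A_j)\}$.
2. If $\Delta(v)=0$, skip $v$. Otherwise offer
$$p(v)=B\cdot\min\Big\{1,\ \frac{2\Delta(v)}{3g(A_j)}\Big\}.\tag{1}$$
3. If $v$ accepts, append $v$ to $A_j$ with probability $\theta$, using a fresh coin.

**Stage 2: Winners.** Let $A^*$ be a candidate set of largest value.

4. If $p(A^*)\le B$, return $S=A^*$.
5. Otherwise, let $T$ be the longest suffix of $A^*$ with $p(T)\le B$, and let $w$ be the seller of $A^*$ just before $T$. Return $S=T$ if $\Delta(T)\ge\Delta(w)$, and $S=\{w\}$ otherwise.

---

From now on, $A_i$ denotes the final candidate set unless we say otherwise. Let $W$ be the set of all sellers who accept an offer, whether or not they are appended. The following facts hold for any choice of prices.

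**Observation 4.1.** *For each candidate set $A_i$:*

*(a) $f(X)\ge\Delta(X)$ for all $X\subseteq A_i$, with equality when $X$ is a prefix. In particular, $f(A_i)=\Delta(A_i)$, and levels never decrease during Stage 1.*

*(b) $f(X\cup A_i)\le\Delta(W)+\Delta(X\setminus W)$ for all $X\subseteq N$.*

*Proof.* (a) Build $X$ in order of insertion. By submodularity each $v$ adds at least $\Delta(v)$, and it adds exactly $\Delta(v)$ if $X$ is a prefix.

(b) For $v\notin A_i$, submodularity and Step 1 give $f(v\mid A_i)\le\Delta(v)$. Since $A_i\subseteq W$ and $\Delta\ge0$,
$$f(X\cup A_i)\le f(A_i)+\sum_{v\in X\setminus A_i}f(v\mid A_i)\le\Delta(X\cup A_i)\le\Delta(X\cup W).\qquad\square$$

**Lemma 4.1.** *For every outcome of the coins, Algorithm 1 is truthful, IR, and budget-feasible, and it makes at most $l\cdot n$ value queries.*

*Proof.* A seller's only offer is fixed before that seller acts. Rejecting yields $0$, and accepting yields either $0$ or $p(v)-c(v)$. This gives truthfulness and IR. The budget holds by Steps 4–5 and the cap $p(w)\le B$. With the current values $f(A_i)$ stored, Step 1 takes $l$ queries per seller, and no other step takes any. $\square$

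NAS will follow from Lemma 5.2.

## 5 Performance Analysis

Section 5.1 proves the two properties of the price (1) that we need. Sections 5.2–5.4 derive the three guarantees from them.

### 5.1 Two Properties of the Candidate Sets

Define
$$F=\max_i f(A_i),\qquad L=\Delta(S^*\setminus W).$$
Thus $F=f(A^*)$, and $L$ is the marginal value lost to rejections by optimal sellers. We first bound this loss.

**Lemma 5.1.** $L\le\frac32F+\frac92c(S^*)$.

*Proof.* Let $v\in S^*\setminus W$ have $\Delta(v)>0$. Then $v$ rejected, so $p(v)<c(v)\le B$ and the cap in (1) was inactive. No level exceeds $F+3B$, so
$$\Delta(v)\le\frac32(F+3B)\frac{c(v)}B=\frac32F\cdot\frac{c(v)}B+\frac92c(v).$$
Sum over these sellers and use $c(S^*)\le B$. $\square$

Next we show that, after paying the winners, the buyer keeps a third of $F$.

**Lemma 5.2.** *Every execution satisfies $f(S)-p(S)\ge F/3$. In particular, Algorithm 1 satisfies NAS.*

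*Proof.* Levels are at least $3B$, so $p(v)\le\frac29\Delta(v)$ for every offer. If Step 4 returns $A^*$, the surplus is therefore at least $\frac79F$.

Otherwise, let $t=F/3+B$, so that $g(A^*)=3t$. Suppose that $\Delta(T)\le t$ and $\Delta(w)\le t$. By Observation 4.1(a), every seller in $T$ was priced at a level of at least $3t-\Delta(T)\ge2t$, and $w$ was priced at level $3t-\Delta(T)-\Delta(w)\ge t$. Hence
$$p(T)+p(w)\le\frac{2B}3\Big(\frac t{2t}+\frac tt\Big)=B,$$
which contradicts the maximality of $T$. So $f(S)\ge\Delta(S)>t=F/3+B$, while $p(S)\le B$. $\square$

### 5.2 Deterministic Guarantee for Monotone Valuations

With one candidate set and no sampling, $W=A_1$ and $\Delta(W)=F$.

**Theorem 5.1.** *For monotone submodular $f$, Algorithm 1 with $l=1$ and $\theta=1$ has approximation ratio $7.5$ and makes at most $n$ value queries.*

*Proof.* Monotonicity and Observation 4.1(b) give
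$$f(S^*)\le f(S^*\cup A_1)\le F+L.\tag{2}$$
By Lemmas 5.1 and 5.2,
$$f(S^*)\le\tfrac52F+\tfrac92c(S^*)\le\tfrac{15}2\,[f(S)-p(S)]+\tfrac92c(S^*).$$
Thus $f(S)-p(S)\ge f(S^*)/7.5-\frac35c(S^*)$. $\square$

### 5.3 Expected Guarantee for Non-Monotone Valuations

Without monotonicity, adding $A_1$ to $S^*$ may destroy value. Sampling limits the expected damage.

**Theorem 5.2.** *For any non-negative submodular $f$, Algorithm 1 with $l=1$ and $\theta=1/2$ has expected approximation ratio $21$ and makes at most $n$ value queries.*

*Proof.* Both $\Delta(v)$ and the event $v\in W$ are determined before the coin for $v$ is tossed. Summing over sellers gives $\mathbb E[F]=\mathbb E[\Delta(A_1)]=\theta\,\mathbb E[\Delta(W)]$. Each seller belongs to $A_1$ with probability at most $\theta$. Lemma A.1, applied to $h(X)=f(S^*\cup X)$, and Observation 4.1(b) therefore give
$$(1-\theta)f(S^*)\le\mathbb E[f(S^*\cup A_1)]\le\mathbb E[F/\theta+L].\tag{3}$$
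For $\theta=1/2$, Lemmas 5.1 and 5.2 yield
$$f(S^*)\le7\,\mathbb E[F]+9c(S^*)\le21\,\mathbb E[f(S)-p(S)]+9c(S^*).$$
Thus $\mathbb E[f(S)-p(S)]\ge f(S^*)/21-\frac37c(S^*)$. $\square$

### 5.4 Deterministic Guarantee for Non-Monotone Valuations

A second candidate set can take the place of the fair coin.

**Theorem 5.3.** *For any non-negative submodular $f$, Algorithm 1 with $l=2$ and $\theta=1$ has approximation ratio $21$ and makes at most $2n$ value queries.*

*Proof.* Here $\Delta(W)=f(A_1)+f(A_2)\le2F$. The sets $S^*\cup A_1$ and $S^*\cup A_2$ intersect in $S^*$. Submodularity, non-negativity, and Observation 4.1(b) give
$$\tfrac12f(S^*)\le\tfrac12\big[f(S^*\cup A_1)+f(S^*\cup A_2)\big]\le2F+L.\tag{4}$$
By Lemmas 5.1 and 5.2,
$$f(S^*)\le7F+9c(S^*)\le21\,[f(S)-p(S)]+9c(S^*).$$
Thus $f(S)-p(S)\ge f(S^*)/21-\frac37c(S^*)$. $\square$

Together with the economic properties in Lemmas 4.1 and 5.2, these three theorems prove the main theorem of [16], with the improved bounds of Table 1.

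## 6 Conclusion and Future Work

A capped linear price suffices for single-round budget-feasible welfare maximization. An offset proportional to the budget covers all payments at once, so the rest of the proof concerns values only. We have not optimized the constants or compared the auctions experimentally. The best ratios attainable with one offer per seller remain open.

## References

[1] G. Amanatidis, P. Kleer, and G. Schäfer. Budget-feasible mechanism design for non-monotone submodular objectives: Offline and online. *Mathematics of Operations Research*, 47(3):2286–2309, 2022.

[2] E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin, and X. Tan. Deterministic budget-feasible clock auctions. In *SODA*, 2022.

[3] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

[4] S. Cui, H. Huang, Y. Sun, and C. Xue. Budget-feasible mechanisms for submodular welfare maximization in procurement auctions. In *ICML*, 2026. arXiv:2605.00411.

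[5] Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo. Procurement auctions via approximately optimal submodular optimization. In *ICML*, 2025.

[6] A. Eden, K. Goldner, E. Kerner, and T. Tsilivis. From welfare to utility: Generalized objectives in budget-feasible procurement. arXiv:2607.00101, 2026.

[7] M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.

[8] K. Han, Z. Cao, S. Cui, and B. Wu. Deterministic approximation for submodular maximization over a matroid in nearly linear time. In *NeurIPS*, 2020.

[9] K. Han and P. Lu. Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time. In *WINE*, 2025. Equation numbers refer to arXiv:2612.47310.

[10] K. Han, Y. Wu, H. Huang, and S. Cui. Triple Eagle: Simple, fast and practical budget-feasible mechanisms. In *NeurIPS*, 2023.

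[11] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

[12] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *AISTATS*, 2021. arXiv:2009.04979.

[13] P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 128(1):1–31, 2020.

[14] C. V. Pham, T. D. Tran, D. T. K. Ha, and M. T. Thai. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. In *IJCAI*, 2023. arXiv:2305.10292.

[15] Y. Singer. Budget feasible mechanisms. In *FOCS*, 2010.

[16] J. Zhang, Q. He, X. Lu, Y. Hu, F. Li, J. Tang, and K. Han. Simple yet effective budget-feasible procurement auctions for submodular welfare maximization. In *NeurIPS*, 2026.

## A Auxiliary Lemma

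The following statement and its proof are due to Buchbinder et al. [3, Lemma 2.2].

**Lemma A.1.** *Let $h:2^N\to\mathbb R_{\ge0}$ be submodular, and let $Y$ be a random set with $\Pr[v\in Y]\le\theta$ for all $v\in N$. Then $\mathbb E[h(Y)]\ge(1-\theta)h(\emptyset)$.*

*Proof.* Order $N$ so that $q_k=\Pr[v_k\in Y]$ is non-increasing. Put $N_k=\{v_1,\dots,v_k\}$ and $q_{n+1}=0$. Submodularity gives
$$h(Y)\ge h(\emptyset)+\sum_{k:\,v_k\in Y}[h(N_k)-h(N_{k-1})].$$
Taking expectations and regrouping,
$$\mathbb E[h(Y)]\ge(1-q_1)h(\emptyset)+\sum_{k=1}^n(q_k-q_{k+1})h(N_k)\ge(1-\theta)h(\emptyset).\qquad\square$$

## B The Original Exponential Price

This appendix derives the guarantees of [16] for the auction stated there. The three estimates below are condensed versions of theirs, and nothing above depends on them.

Write $\sigma(X)=f(X)-p(X)$, and fix $\alpha>1$ and $\beta>0$. Their auction differs from Algorithm 1 in two ways. First, it offers $p(v)=\min\{B,x\}$, where $x$ solves
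$$\Delta(v)-\alpha x=s\,(e^{\beta x/B}-1)$$
and $s$ is the current surplus $\sigma(A_j)$. Second, both comparisons in Stage 2 use $\sigma$, which takes two more queries. Apart from this query count, Observation 4.1, Lemma 4.1, and inequalities (2)–(4) are unaffected. We keep the definitions $F=\max_i f(A_i)$ and $L=\Delta(S^*\setminus W)$.

If $s\ge0$, the left side of the equation is decreasing in $x$ and the right side is non-decreasing. Comparing them at $0$ and at $\Delta(v)/\alpha$ shows that there is a unique root, with $0<x\le\Delta(v)/\alpha$. Appending $v$ changes the surplus to
$$s+\Delta(v)-p(v)\ \ge\ s+\Delta(v)-\alpha x\ =\ s\,e^{\beta x/B}\ \ge\ s\,e^{\beta p(v)/B}.\tag{5}$$
By induction, surpluses are non-negative and non-decreasing. Let $U=\sigma(A^*)$ be the largest one.

1. Since $p(v)\le\Delta(v)/\alpha$ for every offer, $F\le\frac{\alpha}{\alpha-1}U$.
2. A rejecting seller $v\in S^*$ has $x<c(v)\le B$. Convexity of the exponential gives $\Delta(v)\le\alpha c(v)+U(e^\beta-1)c(v)/B$. Hence $L\le\alpha c(S^*)+(e^\beta-1)U$.
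3. If $p(A^*)>B$, let $Q$ be the prefix before $w$. Since $p(w)+p(T)>B$, (5) gives $\sigma(Q)\le e^{-\beta}U$. By submodularity, $U\le\sigma(Q)+\sigma(\{w\})+\sigma(T)\le e^{-\beta}U+2\sigma(S)$. So $U\le2\sigma(S)/(1-e^{-\beta})$. This also holds when $S=A^*$, and it implies NAS.

Inequalities (2)–(4) all read $\rho f(S^*)\le\mathbb E[lF/\theta+L]$, with $\rho=1$, $1-\theta$, and $1/2$, respectively. Substituting the three estimates gives
$$\rho f(S^*)\le K\,\mathbb E[\sigma(S)]+\alpha c(S^*),\qquad K=\frac2{1-e^{-\beta}}\Big(\frac{l\alpha}{\theta(\alpha-1)}+e^\beta-1\Big).$$
The ratio is therefore at most $\max\{K,\alpha\}/\rho$. Evaluating this at the parameters of [16] gives their three bounds:

| $l$ | $\theta$ | $\alpha$ | $\beta$ | Upper bound on $K$ | Ratio |
|---|---|---|---|---|---|
| 1 | 1 | 8.523338 | 0.724829 | 8.5234 | 8.5234 |
| 1 | 0.3752 | 14.494 | 0.9907 | 14.494 | 23.2 |
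| 2 | 1 | 12.258 | 0.9066 | 12.259 | 24.52 |
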